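# The Derivative-Free Coordinate Method of Lucidi and Sciandrone Has Worst-Case Complexity $\Theta(n\log^2 n\;\varepsilon^{-2})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative-free line search algorithm of Lucidi and Sciandrone, which keeps one stepsize for each search direction, on functions that are bounded below and have a Lipschitz gradient. With the coordinate directions, it reaches a gradient norm of at most $\varepsilon$ within $O(n\log^2 n\;\varepsilon^{-2})$ function evaluations. The bounds previously available for methods of this type are of order $n^2\varepsilon^{-2}$ or larger. For large $n$ and small $\varepsilon$ we prove a matching lower bound for the basic form of the algorithm, under every deterministic rule for ordering the coordinates. A random order removes the logarithms in expectation. The upper bound extends to general sets of directions and has convex and strongly convex counterparts.

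**Key words.** unconstrained minimization, derivative-free methods, worst-case complexity, triangular truncation

**AMS subject classifications.** 90C56, 65K05, 90C60

## 1. Introduction

This paper concerns the number of function values needed to find an approximate stationary point of

$$\min_{x\in R^n} f(x),$$

where $f$ has a Lipschitz continuous gradient, by a method that forms no approximation of that gradient.

Lucidi and Sciandrone [12] gave general conditions for the global convergence of such methods and used them to combine pattern search with line search. Their Algorithm 2 sweeps through a set of directions, moves whenever it finds a sufficient decrease, and keeps a separate stepsize for each direction. They expected the separate stepsizes to be useful, but their analysis is asymptotic and does not measure the benefit.

Complexity bounds came later (see [8] for a survey). For reaching $\|\nabla f\|\le\varepsilon$, the relevant ones are the following.

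- *Pattern search with sufficient decrease* needs $O(n^2\varepsilon^{-2})$ evaluations [16]. The factor $n^2$ also appears in the convex case [6], and no choice of positive spanning set improves it in these bounds [7].
- *Line search methods* derived from [12] were analyzed in [5] and [4]. The best bound obtained there is again $O(n^2\varepsilon^{-2})$.
- The order $n\varepsilon^{-2}$ is attained with *random directions* [9] or with *finite difference gradients* (see, e.g., [11]).

We show that the algorithm of [12] is already within a factor $\log^2 n$ of the last group, and that this factor is exact. Let $L$ be the Lipschitz constant of the gradient, $\Delta$ a bound on $f(x_0)-\inf f$, and $\gamma$ the sufficient decrease parameter. Consider the coordinate directions, with each iteration starting where the previous sweep ended. For large $n$ and small $\varepsilon$, the worst-case number of evaluations is

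$$\Theta\!\left(n\,\frac{(\gamma+L\log n)^2}{\gamma}\,\frac{\Delta}{\varepsilon^2}\right),\tag{1.1}$$

with constants depending only on the contraction and expansion factors. This holds for every deterministic rule for ordering the coordinates, including adaptive rules. With a random order, the upper bound holds in expectation with $1$ in place of $\log n$.

The upper bound rests on a nonlinear form of the triangular truncation inequality. For matrices this inequality is classical [10], and it has been applied to cyclic relaxation for quadratic objectives [13], [15]. We prove the nonlinear form by the dyadic argument of Rademacher and Menshov. The lower bound rests on a converse: we construct a function that vanishes at every trial point and still has a large gradient there.

Section 2 describes the mechanism. Section 3 gives the condition on the directions, the inequality, and its converse. Section 4 derives complexity bounds from general conditions on the samples, and section 5 treats the algorithm. The converse is proved in the appendix.

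**Notation.** The norm $\|\cdot\|$ is Euclidean, and $e^1,\dots,e^n$ are the unit coordinate vectors. We write $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. Scalars $\xi_k^1,\dots,\xi_k^r$ are collected in a vector $\xi_k$, and similarly for other stepsizes.

## 2. Preliminary remarks

Call a step $\alpha>0$ along a unit vector $p$ successful at $y$ if $f(y+\alpha p)\le f(y)-\gamma\alpha^2$. On a linear function with gradient $g$, this means $\alpha\le -g^Tp/\gamma$.

Suppose first that the directions $\pm e^i$ share one stepsize, which is multiplied by $\theta\in(0,1)$ only when all of them fail. Take $g=-\sigma(1/\theta,1,\dots,1)$ with $\sigma>0$. A stepsize that starts above $\sigma/\gamma$ stays above it, so only $e^1$ ever succeeds. A sweep then gains at most $\|g\|^2/(\gamma\theta^2n)$.

With separate stepsizes, each coordinate settles on a step of order $|g_i|/\gamma$, and a sweep gains an amount of order $\|g\|^2/\gamma$. The directions should therefore be assessed by the sum of squares of their descent slopes. The usual cosine measure records only the largest slope.

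For nonlinear $f$, the difficulty is that the slopes are observed at different points. If a sweep takes the steps $\alpha=(\alpha^i)$, each slope may have changed by an amount of order $L\|\alpha\|$ before it is observed. Adding the squares of these bounds loses the factor $n$ just gained. We shall see that the loss is at most of order $\log^2 n$, and that a loss of this order can recur in sweep after sweep.

## 3. Search directions

The following assumption is in force throughout.

**Assumption A.** The gradient of $f$ is $L$-Lipschitz on $R^n$, and $f(x_0)-f^*\le\Delta$, where $f^*=\inf f$ and $L,\Delta>0$.

Our requirement on the directions is a quantitative form of Condition C1 of [12].

**Condition C2.** The vectors $p^1,\dots,p^r$ have unit norm, and there are constants $A,B>0$ such that, for all $g\in R^n$,

$$\sum_{i=1}^r (g^Tp^i)_-^2\ge A\|g\|^2,\qquad \sum_{i=1}^r (g^Tp^i)^2\le B\|g\|^2. \tag{3.1}$$

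When the directions vary with the iteration, $A$ and $B$ must not.

By compactness, every fixed positive spanning set of unit vectors satisfies the condition. The *coordinate directions* $\pm e^1,\dots,\pm e^n$ have $A=1$ and $B=2$. More generally, the unit columns of a nonsingular matrix $P$ together with their negatives have $A=\sigma_{\min}(P)^2$ and $B=2\sigma_{\max}(P)^2$.

The second inequality in (3.1) implies $r\le Bn$, by taking traces. By transposition it also gives

$$\Big\|\sum_i\alpha^ip^i\Big\|^2\le B\|\alpha\|^2\qquad\text{for all }\alpha\in R^r. \tag{3.2}$$

**PROPOSITION 3.1.** *Let $p^1,\dots,p^r$ satisfy the second inequality in (3.1), and let $y^{i+1}=y^i+\alpha^ip^i$ with $\alpha\in R^r$. Then*

$$\Big(\sum_{i=1}^r\big[(\nabla f(y^i)-\nabla f(y^1))^Tp^i\big]^2\Big)^{1/2}\le LB\lceil\log r\rceil\,\|\alpha\|. \tag{3.3}$$

*Proof.* Renumber the indices as $0,\dots,r-1$. Put $J=\lceil\log r\rceil$ and $[i]_j=2^j\lfloor i/2^j\rfloor$. Since $[i]_0=i$ and $[i]_J=0$,

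$$\nabla f(y^i)-\nabla f(y^0)=\sum_{j=0}^{J-1}w_j^i,\qquad w_j^i=\nabla f(y^{[i]_j})-\nabla f(y^{[i]_{j+1}}).$$

Fix $j$ and group the indices $i$ by the value $a=[i]_{j+1}$. Within a group, $w_j^i$ is either zero or the single vector $\nabla f(y^{a+2^j})-\nabla f(y^a)$. By (3.1) and (3.2), a group containing a nonzero term contributes at most

$$BL^2\|y^{a+2^j}-y^a\|^2\le B^2L^2\sum_{a\le l<a+2^j}(\alpha^l)^2$$

to $\sum_i((w_j^i)^Tp^i)^2$. The ranges of $l$ for different groups are disjoint, so this sum is at most $B^2L^2\|\alpha\|^2$. The triangle inequality in $R^r$, applied to the sum over $j$, gives (3.3). ∎

*Remark.* Proposition 3.1 also applies to cyclic coordinate descent with steps $\alpha^i=-\nabla_if(y^i)/\gamma$, where $\gamma\ge L$. A sweep starting at $x_k$ decreases $f$ by at least $\gamma\|\alpha\|^2/2$, and hence

$$\sum_k\|\nabla f(x_k)\|^2\le 2(\gamma+L\lceil\log n\rceil)^2\Delta/\gamma.$$

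The termwise estimate used in [2] has $\sqrt n$ in place of $\lceil\log n\rceil$.

Consider a sweep of $n$ orthogonal steps of length $h$ in which all the observed slopes vanish. By (3.3), the gradient has norm at most about $Lh\sqrt n\log n$. The next result shows that this size is attained along any sequence of line searches, however long, whose points spread at least as fast as a diffusion. The cutoff $\chi$ will serve to skip an initial phase of the algorithm.

**PROPOSITION 3.2.** *There are absolute constants $c_1\in(0,1)$ and $n_1$ with the following property. Let $n\ge n_1$ and $h,L>0$, and put*

$$m=\lceil n^{2/3}\rceil,\qquad R=h\sqrt n\log n.$$

*For $t=0,\dots,T$, let $q_t$ be a unit vector, and let $Z_t$ be a finite subset of the line through $y_t$ with direction $q_t$. Assume that $y_t\in Z_t$ and, for $t<T$, that $y_{t+1}$ lies on this line. Suppose that*

$$\|z-z'\|\ge h\sqrt{|a-b|}\qquad\text{whenever } z\in Z_a,\ z'\in Z_b,\ |a-b|\ge m. \tag{3.4}$$

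*Let $Z=\bigcup_tZ_t$, and let $\chi:R^n\to[0,1]$ be $(1/R)$-Lipschitz. Then there is a function $H$ with $L$-Lipschitz gradient such that*

(i) *$H=0$ on $Z\cup\{\chi=0\}$, and $|H|\le LR^2$ everywhere;*

(ii) *$\|\nabla H(z)\|\ge c_1LR\,\chi(z)$ for all $z\in Z$.*

The proof is given in the appendix.

## 4. Global complexity conditions

Proposition 4.1 of [12] deduces convergence from failures of sufficient decrease at points that cluster around the iterate. When these points lie along a sweep, Proposition 3.1 turns the same kind of information into rates.

**PROPOSITION 4.1.** *Let $\gamma>0$ and $\kappa\in(0,1)$. Let $\{x_k\}$ satisfy $f(x_{k+1})\le f(x_k)$, and suppose that the following hold for all $k$.*

(a) *The directions $p_k^1,\dots,p_k^r$ satisfy Condition* C2.

(b) *There are scalars $0\le\alpha_k^i<\xi_k^i$ such that the points $y_k^1=x_k$, $y_k^{i+1}=y_k^i+\alpha_k^ip_k^i$ satisfy*

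$$f(y_k^i+\xi_k^ip_k^i)\ge\min\{f(y_k^i)-\gamma(\xi_k^i)^2,\ f(y_k^{i+1})\}. \tag{4.1}$$

(c) *There are numbers $\Phi_k$ such that*

$$0\le\Phi_k-(f(x_k)-f^*)\le\frac\gamma2\|\xi_k\|^2,\qquad \Phi_k-\Phi_{k+1}\ge\frac{\kappa\gamma}2\|\xi_k\|^2. \tag{4.2}$$

*Define*

$$\Lambda=\frac{2(\gamma+L+LB\lceil\log r\rceil)^2}{\kappa\gamma A}. \tag{4.3}$$

*Then:*

(i) *$\sum_{k\ge0}\|\nabla f(x_k)\|^2\le\Lambda\Phi_0$.*

(ii) *If $f$ is convex and every $x$ with $f(x)\le f(x_0)$ is within distance $\rho$ of a minimizer, then $f(x_k)-f^*\le\varepsilon$ for*

$$k>\frac{4\Lambda\rho^2}{\varepsilon}+\frac2\kappa\Big(\ln\frac{\Phi_0}\varepsilon\Big)_+ .$$

(iii) *If $\|\nabla f\|^2\ge2\mu(f-f^*)$ for some $\mu>0$, as holds for $\mu$-strongly convex $f$, then $f(x_k)-f^*\le\varepsilon$ for*

$$k\ge\Big(\frac\Lambda{2\mu}+\frac1\kappa\Big)\Big(\ln\frac{\Phi_0}\varepsilon\Big)_+ .$$

*Proof.* We first show that

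$$(\nabla f(y_k^i)^Tp_k^i)_-\le(\gamma+L)\xi_k^i. \tag{4.4}$$

Omit the indices. If $f(y+\xi p)\ge f(y)-\gamma\xi^2$, then (4.4) follows from $f(y+\xi p)\le f(y)+\xi\nabla f(y)^Tp+L\xi^2/2$. Otherwise $f(y+\xi p)\ge f(y+\alpha p)$. In that case $\nabla f(y+sp)^Tp\ge0$ for some $s\in(\alpha,\xi)$, and so $\nabla f(y)^Tp\ge-L\xi$.

Combining (3.1), (3.3), and (4.4), we obtain

$$\sqrt A\,\|\nabla f(x_k)\|\le\Big(\sum_i(\nabla f(x_k)^Tp_k^i)_-^2\Big)^{1/2}\le(\gamma+L+LB\lceil\log r\rceil)\|\xi_k\|.$$

With $d_k=\Phi_k-\Phi_{k+1}$, condition (c) now gives

$$\|\nabla f(x_k)\|^2\le\Lambda d_k,\qquad \Phi_k\le f(x_k)-f^*+d_k/\kappa. \tag{4.5}$$

Summing the first inequality proves (i).

In case (ii) we have $f(x_k)-f^*\le\rho\|\nabla f(x_k)\|$, so $\Phi_k\le\rho\sqrt{\Lambda d_k}+d_k/\kappa$. Hence either $d_k\ge\Phi_k^2/(4\Lambda\rho^2)$ or $d_k\ge\kappa\Phi_k/2$. Suppose that $\Phi_K>\varepsilon$. Each $k<K$ of the first kind increases $1/\Phi_k$ by at least $1/(4\Lambda\rho^2)$, so there are at most $4\Lambda\rho^2/\varepsilon$ of them. Each $k<K$ of the second kind multiplies $\Phi_k$ by at most $e^{-\kappa/2}$, so there are at most $(2/\kappa)\ln(\Phi_0/\varepsilon)$ of them. This proves (ii).

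In case (iii), (4.5) gives $\Phi_k\le(\Lambda/(2\mu)+1/\kappa)d_k$, and the assertion follows. ∎

## 5. Complexity of the algorithm

We state Algorithm 2 of [12] for unit directions, adding the option of changing the order of the sweep. The original method takes $\pi_k$ to be the identity.

**ALGORITHM LS.**

**Data.** $x_0\in R^n$; $\tilde\alpha_0^1,\dots,\tilde\alpha_0^r>0$; $\gamma>0$; $\theta,\delta\in(0,1)$.

For $k=0,1,\dots$, perform the following steps.

**Step 1.** Set $y=x_k$ and choose a permutation $\pi_k$ of $\{1,\dots,r\}$.

**Step 2.** For $i=\pi_k(1),\dots,\pi_k(r)$, put $p=p_k^i$ and $\alpha=\tilde\alpha_k^i$, and make the following *search*.

- If $f(y+\alpha p)>f(y)-\gamma\alpha^2$, the search fails. Set $\alpha_k^i=0$ and $\tilde\alpha_{k+1}^i=\theta\alpha$.
- Otherwise it succeeds. While $f(y+(\alpha/\delta)p)\le f(y)-\gamma(\alpha/\delta)^2$, replace $\alpha$ by $\alpha/\delta$. Then set $\alpha_k^i=\tilde\alpha_{k+1}^i=\alpha$ and replace $y$ by $y+\alpha p$.

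**Step 3.** Choose $x_{k+1}$ with $f(x_{k+1})\le f(y)$.

The *basic form* of the algorithm takes $x_{k+1}=y$. Evaluations spent on any other choice at Step 3 are not counted below.

The expansion loop may also be stopped as soon as $f(y+(\alpha/\delta)p)\ge f(y+\alpha p)$. All our results hold with or without this additional test. In [12] the step is specified by requiring both stopping inequalities at once. Such a step need not exist when $f$ is affine on a long segment, so we use the loop form given in [5].

**PROPOSITION 5.1.** *Suppose that the directions satisfy Condition* C2, *and let the orders $\pi_k$ be arbitrary. Define $\Lambda$ by (4.3) with $\kappa=\min\{\delta^2,1-\theta^2\}$. Let $k_0$ be the least $k\ge0$ with $\gamma\theta^{2k}\|\tilde\alpha_0\|^2\le2\Delta$. Then Algorithm* LS *satisfies*

$$\#\{k:\|\nabla f(x_k)\|>\varepsilon\}\le k_0+\frac{2\Lambda\Delta}{\varepsilon^2}. \tag{5.1}$$

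*Assertions* (ii) *and* (iii) *of Proposition 4.1 hold with $2\Delta$ in place of $\Phi_0$ and with $k_0$ added to the bounds. The first $K$ iterations use at most*

$$1+rK\Big(2+\frac{\ln\theta}{\ln\delta}\Big)+\frac1{\ln(1/\delta)}\sum_{i=1}^r\Big(\ln\frac{\sqrt{\Delta/\gamma}}{\tilde\alpha_0^i}\Big)_+ \tag{5.2}$$

*function evaluations.*

*Proof.* The expansion loop terminates because $f$ is bounded below. Set $\xi_k^i=\tilde\alpha_k^i$ for a failed search and $\xi_k^i=\alpha_k^i/\delta$ for a successful one. With the directions listed in the order $\pi_k$, condition (b) of Proposition 4.1 holds. Moreover $\xi_k^i\ge\tilde\alpha_k^i$.

The analysis in [5] uses a merit function containing the largest tentative stepsize. We use the sum of their squares:

$$\Phi_k=f(x_k)-f^*+\frac\gamma2\|\tilde\alpha_k\|^2.$$

A failed search lowers this quantity by $\frac\gamma2(1-\theta^2)(\xi_k^i)^2$. A successful search lowers $f$ by at least $\gamma(\alpha_k^i)^2$ and raises the last term by at most half of that. Its net gain is therefore at least $\frac\gamma2\delta^2(\xi_k^i)^2$. Thus (4.2) holds.

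Each $\tilde\alpha_k^i$ either equals $\theta^k\tilde\alpha_0^i$ or is at most the last successful step with index $i$. Hence

$$\gamma\|\tilde\alpha_k\|^2\le\gamma\theta^{2k}\|\tilde\alpha_0\|^2+f(x_0)-f(x_k),$$

and so $\Phi_{k_0}\le2\Delta$. Applying Proposition 4.1 from iteration $k_0$ onward proves the iteration bounds.

A search costs at most two evaluations, plus one for each expansion. Let $E^i$ be the number of expansions with index $i$ in the first $K$ iterations. Successful steps do not exceed $\sqrt{\Delta/\gamma}$, so

$$\tilde\alpha_0^i\,\theta^K\delta^{-E^i}\le\tilde\alpha_K^i\le\max\{\tilde\alpha_0^i,\sqrt{\Delta/\gamma}\}.$$

Taking logarithms and summing over $i$ gives (5.2). ∎

Take the coordinate directions and a common initial stepsize, and fix all data other than $n$ and $\varepsilon$. Then $k_0=O(\log n)$, and the evaluation bounds in the nonconvex, convex, and strongly convex cases are

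$$O(n\log^2n\;\varepsilon^{-2}),\qquad O(n\log^2n\;\varepsilon^{-1}),\qquad O(n\log^2n\,\log(1/\varepsilon)).$$

We now show that the first of these is attained.

**PROPOSITION 5.2.** *There are constants $c>0$ and $n_0$, depending only on $\delta$, with the following property. Let $n\ge n_0$, fix $L$, $\Delta$, and the data of the basic form of Algorithm* LS, *and put*

$$K_\varepsilon=c\,\frac nr\,\frac{(\gamma+L\log n)^2}{\gamma}\,\frac{\Delta}{\varepsilon^2}.$$

*In each of the following cases, and for every sufficiently small $\varepsilon$, there is a function with compact level sets that satisfies Assumption* A *and has the stated property.*

(a) *The directions are the coordinate directions, $e^i$ and $-e^i$ are searched consecutively, and $\pi_k$ is any deterministic function of the trial points and values observed so far. Then $\|\nabla f(x_k)\|>\varepsilon$ for all $k\le K_\varepsilon$.*

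(b) *The directions and their order are the same at all iterations, and Condition* C2 *holds with $B\le n^{1/3}$. Then $\|\nabla f(x_k)\|>\varepsilon$ for at least $K_\varepsilon$ consecutive indices $k$.*

*Proof.* We run the algorithm on a linear function with a small slope. We then use Proposition 3.2 to enlarge the gradient without changing any value that the algorithm sees. We may assume that $x_0=0$. Number the searches consecutively, and denote by $y_t$, $q_t$, and $\alpha_t$ the starting point, direction, and step of search $t$.

*Choice of the linear function.* For a set $I$ of consecutive searches, let $P_I$ be the orthogonal projector onto $\operatorname{span}\{q_t:t\in I\}$. We need a vector $v$ such that

$$\tfrac12\sqrt n\le\|v\|\le2\sqrt n,\qquad \max_i|v^Tp^i|\le n^{1/4},\qquad\sum_i(v^Tp^i)^2\le4r, \tag{5.3}$$

and such that, whenever $\sqrt n\le|I|\le n$,

$$\|P_Iv\|\le2\sqrt{|I|},\qquad\sum_{t\in I}(v^Tq_t-1)_+\ge|I|/20. \tag{5.4}$$

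In case (a), the vector $v=(2,\dots,2)$ has these properties for large $n$, whatever the orders are. Indeed, $I$ involves at most $|I|$ coordinates and contains at least $(|I|-2)/2$ complete pairs $\pm e^i$.

In case (b), let $v$ be a standard Gaussian vector. We use the concentration inequality [3]: for every $\lambda$-Lipschitz function $F$,

$$\Pr\big(|F(v)-EF(v)|\ge u\big)\le2e^{-u^2/(2\lambda^2)}. \tag{5.5}$$

We have $n<r\le n^{4/3}$. Hence the searches in $I$ have distinct indices, and by periodicity only $rn$ sets $I$ need be considered. The function $\|P_Iv\|$ is $1$-Lipschitz and has mean at most $\sqrt{|I|}$. The sum in (5.4) is $\sqrt{B|I|}$-Lipschitz and has mean greater than $0.08|I|$. Thus each inequality in (5.4) fails with probability at most $2\exp(-c'n^{1/6})$, where $c'>0$ is absolute. The first two conditions in (5.3) hold with probability tending to one. The third holds with probability at least $3/4$, by Markov's inequality. So $v$ exists for large $n$.

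*The run on the linear function.* Let $W(x)=-\gamma\eta\,v^Tx$, where $\eta>0$ is chosen below. On $W$, a search along $p$ succeeds exactly when its tentative step is at most $\eta v^Tp$. It then returns a step in $(\delta\eta v^Tp,\ \eta v^Tp]$, and all later searches with that index succeed. By (5.3), an iteration lowers $W$ by at most $4r\gamma\eta^2$.

Let $k_1$ be the least $k\ge 0$ with $\theta^k\max_i\tilde\alpha_0^i\le\eta$. Call a search *late* if it belongs to an iteration $k\ge k_1$. Every late search with $v^Tq_t\ge1$ succeeds, and the trial points of any late search are within $\eta n^{1/4}/\delta$ of $y_t$.

Let $a<b$ be late searches with $b-a\ge m=\lceil n^{2/3}\rceil$. Splitting $[a,b)$ into intervals to which (5.4) applies, we obtain

$$v^T(y_b-y_a)=\sum_{a\le t<b}\alpha_tv^Tq_t\ge\delta\eta\sum_{a\le t<b}(v^Tq_t-1)_+\ge\frac{\delta\eta(b-a)}{20}. \tag{5.6}$$

The left side is at most $2\sqrt{b-a}\,\|y_b-y_a\|$. This follows from (5.4) if $b-a\le n$, and from (5.3) otherwise. Hence

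$$\|y_b-y_a\|\ge\delta\eta\sqrt{b-a}/40.$$

For large $n$ we have $2n^{1/4}/\delta\le\delta\sqrt m/80$. Therefore the late searches satisfy (3.4) with $h=\delta\eta/80$, where $Z_t$ consists of $y_t$ and the trial points of search $t$.

*Enlarging the gradient.* Put $c_2=c_1\delta/160$, $D=\Delta/5$, $R=h\sqrt n\log n$, and

$$\eta=\frac{20\,\varepsilon}{c_2(\gamma+L\log n)\sqrt n},\qquad K=\Big\lfloor\frac{D}{8r\gamma\eta^2}\Big\rfloor .$$

In the rest of the proof, $O(\cdot)$ refers to $\varepsilon\to0$ with all other data fixed.

Let $s_0$ be the largest value of $v^Tx$ over $x_0$ and the trial points of the iterations $k<k_1$, and define

$$\chi(x)=\min\Big\{1,\ \frac{(v^Tx-s_0)_+}{\|v\|R}\Big\}.$$

We have $k_1=O(\log(1/\varepsilon))$, $s_0=O(1)$, and $R=O(\varepsilon)$. By (5.6), there is an index $k_2\ge k_1$, with $k_2=O(1/\varepsilon)$, such that $\chi(x_k)=1$ for all $k\ge k_2$. Since $K$ is of order $\varepsilon^{-2}$, we have $k_2\le K/2$ for small $\varepsilon$.

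If $c_2L\log n<4\gamma$, set $H=0$. Otherwise, let $H$ be given by Proposition 3.2, applied with the constant $L/2$ to the late searches of the iterations $k<K$. In that case

$$\|\nabla H(x_k)\|\ge c_2L\eta\sqrt n\log n\ge2\|\nabla W\|\qquad\text{for } k_2\le k<K.$$

Since $\|\nabla W\|\ge\gamma\eta\sqrt n/2$, in both cases

$$\|\nabla W+\nabla H(x_k)\|\ge\frac{c_2}{10}(\gamma+L\log n)\,\eta\sqrt n=2\varepsilon\qquad\text{for } k_2\le k<K. \tag{5.7}$$

Moreover, $H$ vanishes at $x_0$ and at all trial points of the first $K$ iterations.

*The function in case* (b). Let $\psi$ be a convex nondecreasing function with $(1/D)$-Lipschitz derivative such that $\psi(s)=s$ for $s\ge-D$ and $\psi\ge-2D$. Let $\mathcal B$ be a closed ball containing $x_0$ and the trial points of the first $K$ iterations. Define

$$f(x)=\psi(W(x))+H(x)+\frac L8\operatorname{dist}(x,\mathcal B)^2 .$$

The gradients of the three terms have Lipschitz constants $O(\varepsilon^2)$, $L/2$, and $L/4$. Also $f(x_0)=0$ and $f\ge-2D-O(\varepsilon^2)$. So, for small $\varepsilon$, the function $f$ satisfies Assumption A and has compact level sets.

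At the trial points of the first $K$ iterations we have $W\ge-D/2-O(\varepsilon)>-D$, and hence $f=W$. By induction, these iterations are the same for $f$ as for $W$. Now (5.7) proves (b), because $K/2\ge K_\varepsilon$ for a suitable $c$.

*The function in case* (a). Here we reserve the last variable to keep the gradient large before iteration $k_2$. Write $x=(x',s)$ with $x'\in R^{n-1}$, and run the algorithm on $W(x')+\psi(-2\varepsilon s)$. By separability, the searches in the variables $x'$ behave as described above. Construct $H(x')$ from them in dimension $n-1$, and set

$$f(x)=\psi(W(x'))+H(x')+\psi(-2\varepsilon s)+\frac L8\operatorname{dist}(x,\mathcal B)^2 .$$

Now $f\ge-4D-O(\varepsilon^2)$, so $f$ is again admissible. All values observed in the first $K$ iterations are unchanged, and therefore so are the orders and the iterates. Thus $\|\nabla f(x_k)\|\ge2\varepsilon$ for $k_2\le k<K$.

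The variable $s$ never decreases, and it grows by at most $2\varepsilon/\gamma$ in one iteration. For $k\le k_2$ we therefore have $2\varepsilon s=O(\varepsilon)<D$, so the last component of $\nabla f(x_k)$ equals $-2\varepsilon$. This proves (a). ∎

Every iteration costs at least $r$ evaluations. Propositions 5.1 and 5.2(a) thus give the main result.

**THEOREM 5.3.** *Consider the basic form of Algorithm* LS *with the coordinate directions. Suppose that the pairs $\pm e^i$ are taken in an order given by any deterministic rule. Let $N(\varepsilon)$ be the supremum, over the functions satisfying Assumption* A, *of the number of evaluations made up to the first iterate with $\|\nabla f(x_k)\|\le\varepsilon$. There are constants $C_1,C_2>0$, depending only on $\theta$ and $\delta$, such that, for $n\ge n_0(\delta)$ and all sufficiently small $\varepsilon$,*

$$C_1\,n\,\frac{(\gamma+L\log n)^2\Delta}{\gamma\,\varepsilon^2}\le N(\varepsilon)\le C_2\,n\,\frac{(\gamma+L\log n)^2\Delta}{\gamma\,\varepsilon^2}.$$

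The threshold on $\varepsilon$ may depend on $n$, $L$, $\Delta$, and the data of the algorithm. The bounds are smallest for $\gamma=L\log n$, where they are of order $n\log n\,L\Delta\,\varepsilon^{-2}$. Tuning $\gamma$ therefore removes one logarithm but not the other.

The construction of $H$ uses knowledge of the directions that come next. A random order withholds that knowledge. For linear systems, the effect of reordering on the logarithmic factor was studied in [14].

**PROPOSITION 5.4.** *Let a fixed set of directions satisfying Condition* C2 *be partitioned into groups of one or two directions. Suppose that at each iteration the groups are searched in a uniformly random order, independent of the past. Then, with $k_0$ and $\kappa$ as in Proposition 5.1,*

$$E\,\#\{k:\|\nabla f(x_k)\|>\varepsilon\}\le k_0+\frac{16\,[(\gamma+2L)^2+B^2L^2]}{\kappa\gamma A}\,\frac{\Delta}{\varepsilon^2}.$$

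*Proof.* Condition on the history before iteration $k$, and put $g=\nabla f(x_k)$. Let $s$ be the number of groups, $S_j$ the $j$th group searched, and $w_j$ the point at which its searches begin.

Inequality (4.4) holds at the starting point of each search. That point differs from $w_j$ by at most one step belonging to the same group. Hence

$$\sum_{i\in S_j}(\nabla f(w_j)^Tp^i)_-^2\le(\gamma+2L)^2\sum_{i\in S_j}(\xi_k^i)^2,$$

and consequently

$$\sum_{i\in S_j}(g^Tp^i)_-^2\le2(\gamma+2L)^2\sum_{i\in S_j}(\xi_k^i)^2+2\sum_{i\in S_j}\big[(\nabla f(w_j)-g)^Tp^i\big]^2. \tag{5.8}$$

The left side has expectation at least $A\|g\|^2/s$.

Let $j\le\lceil s/2\rceil$. Given $S_1,\dots,S_{j-1}$, the point $w_j$ is determined, and $S_j$ is uniform among more than $s/2$ groups. By (3.1) and (3.2), the last sum in (5.8) has expectation at most

$$\frac2sBL^2\,E\|w_j-x_k\|^2\le\frac2sB^2L^2\,E\|\xi_k\|^2 .$$

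Summing (5.8) over $j\le\lceil s/2\rceil$ gives

$$A\|g\|^2\le4\,[(\gamma+2L)^2+B^2L^2]\,E\|\xi_k\|^2 .$$

By the proof of Proposition 5.1, $\sum_{k\ge k_0}\|\xi_k\|^2\le4\Delta/(\kappa\gamma)$ on every run. Taking full expectations and summing over $k\ge k_0$ proves the assertion. ∎

Since (5.2) is affine in $K$, the coordinate method with randomly ordered pairs needs $O(n\varepsilon^{-2})$ evaluations in expectation. For fixed $\gamma$, $L$, and $\Delta$ this order is exact. Indeed, on the function $\psi(-2\varepsilon\,x^Te^1)$ an iteration gains at most $4\varepsilon^2/\gamma$, and the gradient has norm $2\varepsilon$ until the total gain exceeds $\Delta/5$.

## 6. Conclusions

With one stepsize for each direction, the deterministic coordinate method of [12] has worst-case complexity of order $n\log^2n\;\varepsilon^{-2}$ under Assumption A. The logarithms arise because the slopes are observed at different points of a sweep. No deterministic ordering of the pairs $\pm e^i$ removes them, whereas a random ordering does.

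The lower bounds concern the basic form of the algorithm on nonconvex functions. For general fixed directions, they count the iterations with a large gradient and do not bound the time of the first small one. They do not cover directions computed from function values, such as those of Algorithm 3 in [12]. Whether the logarithms are necessary for convex functions is left open.

## 7. Appendix

We use the following theorem of Wells [17]; see also [1].

*Extension theorem.* Let $E\subset R^n$ be closed, let $\lambda>0$, and let $u:E\to R$ and $V:E\to R^n$ satisfy, for all $z,z'\in E$,

$$u(z')\le u(z)+\tfrac12(V(z)+V(z'))^T(z'-z)+\frac\lambda4\|z'-z\|^2-\frac1{4\lambda}\|V(z')-V(z)\|^2 .$$

Then there is a function on $R^n$ with $\lambda$-Lipschitz gradient whose values and gradients on $E$ are $u$ and $V$.

In particular, the theorem applies with $u=0$ and $\lambda=5M$ if, for all $z,z'\in E$,

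$$\|V(z)-V(z')\|\le M\|z-z'\|,\qquad|V(z)^T(z'-z)|\le M\|z-z'\|^2. \tag{7.1}$$

*Proof of Proposition 3.2.* We construct a vector field $G$ of size about $\sqrt n$ that is orthogonal to the directions in use near each time. The component along a given direction is removed gradually, in equal parts over logarithmically many time scales. This makes $G$ vary slowly. Throughout, $n$ is large and $C$ denotes absolute constants.

*Step 1: A clock on $Z$.* Points of different searches may be close to each other, so we first express time as a function of position. For $z\in Z$, let

$$\tau(z)=\min\{t+\|z-w\|^2/h^2:\ 0\le t\le T,\ w\in Z_t\}.$$

Let $z\in Z_a$. The pair $(t,w)=(a,z)$ gives the value $a$, and by (3.4) no pair with $t\le a-m$ gives less. So the minimum is attained at a pair with $t>a-m$ and $\|z-w\|\le h\sqrt m$. In particular,

$$a-m\le\tau(z)\le a. \tag{7.2}$$

Using this pair in the definition of $\tau(z')$, and then exchanging $z$ and $z'$, we obtain

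$$|\tau(z)-\tau(z')|\le2\sqrt m\,d+d^2,\qquad\text{where } d=\|z-z'\|/h. \tag{7.3}$$

*Step 2: The time scales.* Put $J=\lfloor(\log n)/6\rfloor$ and $\ell_j=2^jm$ for $j=1,\dots,J$. Then $\ell_J\le2n^{5/6}$. For each integer $s\ge0$, let $P_{j,s}$ be the orthogonal projector onto

$$\operatorname{span}\{q_t:\ 0\le t\le T,\ |t-s\ell_j|\le2\ell_j\}.$$

Its rank is at most $5\ell_j$. Let $P_j(\tau)$, for $\tau\ge0$, be the piecewise linear interpolant with $P_j(s\ell_j)=P_{j,s}$. The two nodes adjacent to $\tau$ are within $\ell_j$ of it, and $\ell_j\ge2m$. Hence

$$P_j(\tau)q_t=q_t\qquad\text{if }|t-\tau|\le2m. \tag{7.4}$$

*Step 3: The vector field.* We choose vectors $g_0,g_1,\dots$ in turn. We require $g_\nu^Tg_{\nu-1}\ge0$ for $\nu\ge1$, and

$$0.9\sqrt n\le\|g_\nu\|\le2\sqrt n,\qquad\|P_{j,s}g_\nu\|\le5\sqrt{\ell_j}, \tag{7.5}$$

$$|w^T(I-P_{j,s})g_\nu|\le n^{1/4}\|w\|\qquad\text{for all }w\in\operatorname{span}\{q_a,q_b,y_b-y_a\}. \tag{7.6}$$

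These conditions are imposed for all $j,s,a,b$ such that $s\ell_j$, $a$, and $b$ are within $3n^2$ of $\nu n^2$. For each $\nu$, their number is bounded by a polynomial in $n$.

Condition (7.6) bounds the norm of a projection of $(I-P_{j,s})g_\nu$ onto a space of dimension at most three. For a standard Gaussian $g_\nu$, this norm is a $1$-Lipschitz function with mean at most $\sqrt3$. Similarly, $\|P_{j,s}g_\nu\|$ has mean at most $\sqrt{5\ell_j}$. By (5.5), each condition in (7.5) and (7.6) fails with probability at most $2\exp(-\sqrt n/C)$. Thus some vector satisfies them all. Changing its sign if necessary gives $g_\nu^Tg_{\nu-1}\ge0$.

Let $g(\tau)$ be the piecewise linear interpolant with $g(\nu n^2)=g_\nu$, and define

$$G(\tau)=\frac1J\sum_{j=1}^J(I-P_j(\tau))\,g(\tau).$$

The sign condition gives $\|g(\tau)\|\ge0.9\sqrt{n/2}$, while $\|P_j(\tau)g(\tau)\|\le5\sqrt{\ell_J}=o(\sqrt n)$. Therefore

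$$\tfrac12\sqrt n\le\|G(\tau)\|\le2\sqrt n. \tag{7.7}$$

*Step 4: The variation of $G$.* Put $\omega=|\tau-\tau'|$. We claim that

$$\|G(\tau)-G(\tau')\|\le\frac CJ\min\{\sqrt\omega,\ \omega/\sqrt m\}. \tag{7.8}$$

For $\omega>n^2$, this follows from (7.7) and $J\le\sqrt n$.

Let $\omega\le n^2$. Between $\tau$ and $\tau'$, the map $\sigma\mapsto P_j(\sigma)g(\tau)$ is piecewise linear, with node spacing $\ell_j$. By (7.5), its values at the relevant nodes have norm at most $5\sqrt{\ell_j}$. Hence

$$\|(P_j(\tau)-P_j(\tau'))g(\tau)\|\le10\min\{\sqrt{\ell_j},\ \omega/\sqrt{\ell_j}\}.$$

The sum of these bounds over $j$ is at most $C\omega/\sqrt m$. Splitting it at $\ell_j=\omega$ into two geometric series shows that it is also at most $C\sqrt\omega$. The remaining contribution to $G(\tau)-G(\tau')$ has norm at most

$$\|g(\tau)-g(\tau')\|\le\frac{4\omega}{n^{3/2}}\le\frac4J\min\{\sqrt\omega,\ \omega/\sqrt m\}.$$

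This proves (7.8).

Write $G_z=G(\tau(z))$. By (7.3), we have $|\tau(z)-\tau(z')|\le3\sqrt m\,d$ if $d\le\sqrt m$, and $|\tau(z)-\tau(z')|\le3d^2$ otherwise. In both cases (7.8) gives

$$\|G_z-G_{z'}\|\le\frac{C}{Jh}\|z-z'\|\qquad\text{for all } z,z'\in Z. \tag{7.9}$$

*Step 5: Near orthogonality.* We show that, for $z\in Z_a$ and $z'\in Z_b$,

$$|G_z^T(z'-z)|\le\frac dJ\|z'-z\|=\frac1{Jh}\|z'-z\|^2. \tag{7.10}$$

- If $|a-b|<m$, then $z'-z$ is a combination of the vectors $q_t$ with $t$ between $a$ and $b$. By (7.2), these indices satisfy $|t-\tau(z)|\le2m$. The matrices $P_j(\tau)$ are symmetric, so (7.4) shows that the left side is zero.
- If $m\le|a-b|\le n^2$, then $G_z$ is a convex combination of vectors $(I-P_{j,s})g_\nu$ to which (7.6) applies with $w=z'-z$. The left side is thus at most $n^{1/4}\|z'-z\|$. By (3.4), $d\ge n^{1/3}\ge Jn^{1/4}$.
- If $|a-b|>n^2$, then $d\ge n\ge2J\sqrt n$, and (7.7) suffices.

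*Step 6: Extension.* Consider the closed set

$$E=Z\cup\{\chi=0\}\cup\{x:\operatorname{dist}(x,Z)\ge R\}.$$

Put $V(z)=\chi(z)G_z$ on $Z$ and $V=0$ on $E\setminus Z$. We verify (7.1) with $M=C_0\sqrt n/R$, for an absolute constant $C_0\ge2$.

For $z,z'\in Z$, it follows from (7.7), (7.9), (7.10), and the Lipschitz bound on $\chi$, since $1/(Jh)\le C\sqrt n/R$. For $z\in Z$ and $z'\in E\setminus Z$, either $\chi(z')=0$ or $\|z-z'\|\ge R$. In both cases $\chi(z)\le\|z-z'\|/R$, so $\|V(z)\|\le2\sqrt n\,\|z-z'\|/R$. This gives (7.1) for both orders of the pair. If neither point is in $Z$, there is nothing to prove.

The extension theorem provides a function $H_0$ with $5M$-Lipschitz gradient such that $H_0=0$ and $\nabla H_0=V$ on $E$. Set $H=LH_0/(5M)$. By (7.7), for $z\in Z$,

$$\frac{LR\,\chi(z)}{10C_0}\le\|\nabla H(z)\|\le\frac{LR}5 .$$

This proves (ii) with $c_1=1/(10C_0)$. Finally, $H$ vanishes on $E$, and any point $x\notin E$ is within distance $R$ of some $z\in Z$. Hence $|H(x)|\le LR^2/5+LR^2/2\le LR^2$, which proves (i). ∎

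## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032.

[2] A. Beck and L. Tetruashvili, *On the convergence of block coordinate descent type methods*, SIAM J. Optim., 23 (2013), pp. 2037–2060.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[4] A. Brilli, A. Cristofari, G. Liuzzi, and S. Lucidi, *Complexity results and active-set identification of a derivative-free method for bound-constrained problems*, arXiv:2402.10801, 2024.

[5] A. Brilli, M. Kimiaei, G. Liuzzi, and S. Lucidi, *Worst case complexity bounds for linesearch-type derivative-free algorithms*, arXiv:2302.05274, 2023.

[6] M. Dodangeh and L. N. Vicente, *Worst case complexity of direct search under convexity*, Math. Program., 155 (2016), pp. 307–332.

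[7] M. Dodangeh, L. N. Vicente, and Z. Zhang, *On the optimal order of worst case complexity of direct search*, Optim. Lett., 10 (2016), pp. 699–708.

[8] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, *Direct search based on probabilistic descent*, SIAM J. Optim., 25 (2015), pp. 1515–1541.

[10] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), pp. 43–68.

[11] M. Lapucci, M. Sciandrone, and E. Trasatti, *A derivative-free proximal gradient method with adaptive finite-difference control*, arXiv:2612.05823, 2026.

[12] S. Lucidi and M. Sciandrone, *On the global convergence of derivative-free methods for unconstrained optimization*, SIAM J. Optim., 13 (2002), pp. 97–116.

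[13] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, 52 (1994), pp. 245–255.

[14] P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math., 135 (2017), pp. 1207–1220.

[15] R. Sun and M. Hong, *Improved iteration complexity bounds of cyclic block coordinate descent for convex problems*, in Advances in Neural Information Processing Systems 28, 2015.

[16] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.

[17] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom., 8 (1973), pp. 135–152.
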